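\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{Proof.}\quad}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Second-Order Maximum Principles for\\ Memory Mean-Field Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract}
We strengthen the necessary maximum principle of Agram and {\O}ksendal for mean-field jump diffusions with memory and partial information. The control set is convex, the memory is measured in $L^2$ of an arbitrary finite measure, and the data are of class $C^2$, with bounded Hessians which are Hilbert--Schmidt in the state and the control.

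\begin{itemize}
\item We construct first- and second-order adjoint processes and prove a pointwise Legendre--Clebsch inequality. If the controller observes a component of the Brownian motion, possibly with a lag, the inequality holds with an additional non-negative term. This sharper inequality does not follow from Peng's maximum principle, and its constant is optimal for two-sided variations.

\item For singular directions we obtain pointwise conditions of Jacobson and Goh type with a controlled diffusion coefficient, without any Malliavin differentiability. Here we assume that the control acts without delay, that the information is non-atomic, and that the controlled noises are observed without lag. Controlled jumps must have finite variation. They require two-sided variations, as does the Goh condition.

\item Linear-quadratic examples show that the assumptions on the observation of the noise cannot be dropped.
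\end{itemize}

\section{Introduction}

This paper is about necessary conditions for the optimal control of the equation
\begin{equation}\label{state}
\left\{
\begin{array}{ll}
dX(t)&=b(t,X_t,M_t,u_t)dt+\sum_{j=1}^n\sigma^j(t,X_t,M_t,u_t)dB^j(t)\\[2pt]
&\quad+\int_{\R_0}\gamma(t,X_t,M_t,u_t,\zeta)\tilde N(dt,d\zeta);\quad t\in[0,T],\\[2pt]
X(t)&=x_0(t);\ t\in[-\delta,0],\qquad u(t)=u_0(t);\ t\in[-\delta,0).
\end{array}\right.
\end{equation}
The state has values in $\R^d$ and the control in a convex set $U\subset\R^k$. The noises are a Brownian motion $B$ and a Poisson random measure $N$ on $\R_0=\R\setminus\{0\}$, with L\'evy measure $\nu$ and compensated measure $\tilde N$. Together with a $\sigma$-field $\mathcal F_0$ they are independent, and they generate the augmented filtration $\mathbb F$. Controls are predictable for a subfiltration $\mathbb G=(\mathcal G_t)$ which satisfies the usual conditions.

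\begin{definition}\rm
Fix a finite measure $\varrho$ on $[0,\delta]$ with $\varrho(\{0\})=1$, a separable real Hilbert space $\mathcal M$ and a map $\varphi:\R^d\to\mathcal M$.
\begin{itemize}
\item The \emph{segment} of a path $y$ is $y_t=\{y(t-a)\}_{a\in[0,\delta]}$, regarded as an element of $L^2(\varrho)$. It includes the present value $y(t)$.
\item The \emph{mean-field term} is $M(t)=\E[\varphi(X(t))]$.
\end{itemize}
\end{definition}

Atoms of $\varrho$ give discrete delays, and its continuous part gives distributed delays. If $\varphi(x)$ is the function $y\mapsto e^{-ixy}$ in $L^2(e^{-y^2}dy)$, then $M(t)$ is the law of $X(t)$ with the Fourier norm of Agram and {\O}ksendal \cite{AO}. In that case \eqref{state} is their equation, with the norm of $L^2(\varrho)$ on segments.

The necessary maximum principle of \cite{AO} says that a control is a critical point of the performance functional exactly when the $\mathbb G$-projection of the control gradient of the Hamiltonian vanishes. The existence of the adjoint processes is assumed there. Later first-order principles treat general delay measures \cite{GM1,LW} and laws of discretely sampled paths \cite{HMP}. Peng's principle \cite{P}, which adds a second-order adjoint, has been extended to mean-field equations \cite{BLM,SS} and to delay equations \cite{GM2,MSWZ}.

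A control is called singular when these conditions degenerate. In the deterministic case one then has the pointwise tests of Goh \cite{G} and Jacobson \cite{J}. Tang \cite{T} obtained a stochastic test when the diffusion coefficient is not controlled; see \cite{GX,HM} for mean-field and delay systems. For a controlled diffusion coefficient, Bonnans and Silva \cite{BS} proved a condition in integral form. It is hard to localize, because a variation on an interval of length $\eps$ produces a stochastic integral of order $\eps^{3/2}$, whereas the term one wants has order $\eps^2$. Zhang and Zhang \cite{ZZ1,ZZ2} and Frankowska, Zhang and Zhang \cite{FZZ} obtain explicit pointwise conditions by assuming that the optimal control and a process built from the adjoints are Malliavin differentiable, with derivatives that have a trace on the diagonal.

Our starting point is that a short variation of the volatility gives the state a random kick of size $\sqrt\eps$. A controller who learns the kick can answer with a correction of size $\sqrt\eps$. This gains an amount of order $\eps$, which is the order of the Legendre--Clebsch term itself. We turn this observation into two theorems, both under the assumptions (A1)--(A3) of Section 2.

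\begin{itemize}
\item Theorem \ref{main} allows memory in the state, the law and the control. For a scalar unconstrained control without delay, and $B^j$ observed with lag $\eta$, it reads
\[
\E\Big[R(t)+\int_{t+\eta}^T\frac{\E[K(s,t)\sigma^j_u(t)\,|\,\mathcal G_s]^2}{\kappa(s)}\,ds\,\Big|\,\mathcal G_t\Big]\le0 .
\]
Here $R$ corresponds to the matrix $H_{uu}+\sigma_u^\top P\sigma_u$ of Peng's theory. The kernel $K(s,t)$ is a mixed second derivative with respect to the state at time $t$ and the control at time $s$, and $\kappa$ is a positive weight. In a singular direction the integrand must vanish at almost all later times $s$. This equality holds even for one-sided variations.

\item Theorem \ref{singular} uses this equality to eliminate the term of order $\eps^{3/2}$. It gives $v\cdot\E[S\tilde b\,|\,\mathcal G_t]v\le0$ in singular directions $v$, where $S$ is the diagonal value of $K$ and
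\[
\tilde b=b_u-{\textstyle\sum_j}\sigma^j_x\sigma^j_u-{\textstyle\int}\gamma_u\,d\nu .
\]
It needs the additional assumptions (B1)--(B3): no delay in the control, non-atomic information, immediate observation of the controlled noises, and controlled jumps of finite variation. If the jumps are controlled, $v$ must be two-sided.
\end{itemize}

To our knowledge, the equality and the second theorem are new even for diffusions with full information and without memory, jumps or mean-field terms. We do not treat non-convex control sets or the sufficient principle of \cite{AO}.

Several ideas come from earlier work. With full information, the gain from reacting to the noise is implicit in the Riccati equation of indefinite linear-quadratic control \cite{CLZ}. Defining the second adjoint by duality with a tensor square goes back to \cite{P}; see also \cite{LZ,SW}. That mean-field terms are negligible along short variations was observed in \cite{BLM}. We also use the regularization of forward integrals from \cite{RV} and a factorization argument of Maurey \cite{Ma}.

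Section 2 fixes the notation and the assumptions. Section 3 treats the state equation and its linearizations. The adjoint processes and the two maximum principles are in Section 4, and the examples are in Section 5.

\section{Generalities}

\begin{description}
\item[a)] We write the three integrals in \eqref{state} as one.
\end{description}

Let $\mathcal Z$ be the disjoint union of $\{0,1,\dots,n\}$ and $\R_0$. Let $\bar\nu$ be the counting measure on the first set and $\nu$ on the second. For a predictable $\R^d$-valued process $\theta(s,\zeta)$, $\zeta\in\mathcal Z$, put
\[
I\theta(t)=\int_0^t\theta(s,0)ds+\sum_j\int_0^t\theta(s,j)dB^j(s)+\int_0^t\!\int_{\R_0}\theta(s,\zeta)\tilde N(ds,d\zeta),
\]
and $I\theta(t)=0$ for $t<0$. We write $\theta=\alpha\,dt+c\,dB^j$ if $\theta(\cdot,0)=\alpha$, $\theta(\cdot,j)=c$ and the other components vanish. Integrands are always taken in a predictable version, so that c\`adl\`ag paths are replaced by their left limits. We let $f(t,\zeta,\cdot)$ stand for $b$, $\sigma^j$ or $\gamma(\cdot,\zeta)$, according to the value of $\zeta\in\mathcal Z$.

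Fix a strictly positive bounded function $L\in L^2(\bar\nu)$. The inequalities of Doob and Kunita \cite[Section 4.4]{Ap} give
\begin{align}
\E\sup_{s\le t}|I\theta(s)|^2&\le C\,\E\int_0^t\!\int|\theta|^2\,d\bar\nu\,ds,\label{doob}\\
\E\sup_{s\le t}|I\theta(s)|^4&\le C\,\E\int_0^t\bar\theta(s)^4ds\qquad\text{if }|\theta(s,\zeta)|\le L(\zeta)\bar\theta(s).\label{kunita}
\end{align}

\begin{description}
\item[b)] The following spaces and conventions are used.
\end{description}

\begin{itemize}
\item $\mathcal S^p$ consists of the adapted c\`adl\`ag processes with $Y^*:=\sup_{t\le T}|Y(t)|\in L^p(\Omega)$.
\item $\mathbb L^p$ consists of the predictable processes in $L^p([0,T]\times\Omega)$, with norm $\|\cdot\|_p$. Variations of the state, the law and the control are extended by zero to negative times.
\item $\Theta$ is the Hilbert space of predictable $\theta$ in $L^2(dt\otimes\bar\nu\otimes\mathbb P)$. The subspace $\Theta_4$ consists of those with $|\theta|\le L\bar\theta$ for some $\bar\theta\in\mathbb L^4$.
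\item $\mathcal U^{ad}$ is the set of $U$-valued $\mathbb G$-predictable processes in $\mathbb L^4$.
\item $\mathsf m$ is Lebesgue measure on $[0,T]$ plus a unit mass at $T$. The finite measure $\lambda$ is the restriction to $[0,T]$ of the image of $\mathsf m\otimes\varrho$ under $(t,a)\mapsto t-a$. If $y$ vanishes at negative times and $p\ge2$, then
\begin{equation}\label{seg}
\int\|y_t\|^2\mathsf m(dt)=\int|y|^2d\lambda,\qquad\int_0^t\|y_s\|^pds\le C\int_0^t|y(s)|^pds .
\end{equation}
\item For a process, $\E[\,\cdot\,|\mathcal G_t]$ denotes the conditional expectation on $[0,T]\times\Omega$ given the $\mathbb G$-predictable $\sigma$-field, taken jointly measurable in any parameter. Relations between processes hold almost everywhere.
\end{itemize}

\begin{description}
\item[c)] The standing assumptions are as follows.
\end{description}

The coefficients and the running reward $\ell$ are functions of $z=(\bar x,\bar m,\bar u)\in L^2(\varrho;\R^d\times\mathcal M\times\R^k)$. The terminal reward is $h(\bar x,\bar m)$. We put $\ell(T,\cdot)=h$, and the control segment at time $T$ is taken to be zero.

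\begin{description}
\item[(A1)] The map $\varphi$ is $C^2$ with bounded first and second derivatives. The path $x_0$ is c\`adl\`ag and $\mathcal F_0$-measurable with $\sup|x_0|\in L^4$. The function $u_0$ is deterministic, measurable and bounded.
\item[(A2)] The functions $f$ and $\ell$ are predictable for $t<T$, and $h$ is $\mathcal F_T$-measurable. They are twice continuously Fr\'echet differentiable in $z$, with
\[
|f(t,\zeta,0)|+\|\nabla f\|+\|\nabla^2f\|\le L(\zeta),\qquad|\ell(t,0)|+\|\nabla\ell(t,0)\|+\|\nabla^2\ell\|\le C .
\]
\item[(A3)] The Hessians of $f$ and $\ell$ in the variables $(\bar x,\bar u)$ satisfy the same bounds in the Hilbert--Schmidt norm.
\end{description}

After enlarging $L$ and $C$, (A3) follows from (A2) if $\bar x$ and $\bar u$ enter through finitely many continuous linear functionals, such as delayed values and moving averages.

\section{Solvability of the state and variational equations}

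By \eqref{doob}--\eqref{seg} and Picard iteration, \eqref{state} has a unique solution $X^u\in\mathcal S^4$ for each $u\in\mathcal U^{ad}$. From now on we fix $\hat u\in\mathcal U^{ad}$, with state $\hat X$, and evaluate all derivatives at $\hat z_t=(\hat X_t,\hat M_t,\hat u_t)$.

Put $A=\nabla_{\bar x}f$ and $F=\nabla_{\bar u}f$. These operators have kernels $A(s,\zeta,a)$ and $F(s,\zeta,a)$, whose norms in $L^2(\varrho(da))$ are at most $CL(\zeta)$. The values at $a=0$ are the partial derivatives in the present state and control, and are denoted by $\sigma^j_x$, $b_u$, $\sigma^j_u$, $\gamma_u$. Consider the equations
\begin{align}
Y&=I(AY_\cdot+\theta),\label{frozen}\\
Z&=I\big(\nabla f\,(Z_\cdot,\mu_\cdot,v_\cdot)+\theta\big),\qquad\mu(t)=\E[\varphi'(\hat X(t))Z(t)].\label{full}
\end{align}

\begin{lemma}\label{lin}
\begin{description}
\item[(i)] For $\theta\in\Theta$ and $v\in\mathbb L^2$, these equations have unique solutions in $\mathcal S^2$, with norms at most $C(\|\theta\|+\|v\|_2)$. If $|\theta|\le L\bar\theta$, their norms in $\mathcal S^4$ are at most $C(\|\bar\theta\|_4+\|v\|_4)$.
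\item[(ii)] Let $\tau\le T$ be a stopping time. Let $Y$ vanish at negative times, have an $\mathcal F_\tau$-measurable path up to $\tau$, and satisfy the differential form of \eqref{frozen} after $\tau$, with $Y^*\in L^2$. Then
\[
\E\Big[\sup_{s\ge\tau}|Y(s)|^2\Big|\mathcal F_\tau\Big]\le C\Big(|Y(\tau)|^2+\int_0^\tau|Y|^2ds+\E\Big[\int_\tau^T\!\!\int|\theta|^2d\bar\nu\,ds\Big|\mathcal F_\tau\Big]\Big).
\]
\item[(iii)] If $v$ is bounded and $\theta=0$, then $(X^{\hat u+\eps v}-\hat X)/\eps\to Z$ in $\mathcal S^4$ as $\eps\downarrow0$.
\end{description}
\end{lemma}

\pf Parts (i) and (ii) follow from \eqref{doob}--\eqref{seg}, Picard iteration and Gronwall's lemma. For (ii) one first multiplies the equation by the indicator of a set in $\mathcal F_\tau$.

In (iii), the difference quotient solves \eqref{full} with $\nabla f$ and $\varphi'$ replaced by their averages along the line segment between the two trajectories. These averages have the same bounds. They differ from $\nabla f$ and $\varphi'$ by at most $CL(\zeta)$ and $C$, respectively, times the minimum of $1$ and the distance between the arguments. This distance tends to zero in measure. Subtracting \eqref{full}, we conclude by \eqref{kunita}, Gronwall's lemma and dominated convergence. \eop

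We write $Y[\theta]$ for the solution of \eqref{frozen}, and $Y^v=Y[Fv_\cdot]$. The solution of \eqref{full} with $\theta=0$ is $(Z^v,\mu^v)$. Put
\[
\mathbf z^v=(Z^v,\mu^v,v),\qquad\mathbf y^v=(Y^v,0,v).
\]
For a stopping time $\tau$, the \emph{fundamental solution} is the matrix process given by
\[
\Phi^\tau=\mathrm{Id}\,\one_{[\tau,T]}+I(A\Phi^\tau_\cdot).
\]
It is bounded in $\mathcal S^4$ uniformly in $\tau$, and $\E|\Phi^t(s)-\mathrm{Id}|^2\le C(s-t)$ for $s\ge t$. Picard iteration gives a version which is jointly measurable in $t$. The stochastic Fubini theorem shows that
\begin{equation}\label{drift}
Y[\alpha\,dt]=\int_0^T\Phi^t\alpha(t)dt
\end{equation}
for bounded predictable $\alpha$.

The next lemma describes the response to a short perturbation. Let
\[
G^j_{t,\eps}=\eps^{-1/2}\big(B^j(t+\eps)-B^j(t)\big).
\]

\begin{lemma}\label{spike}
\begin{description}
\item[(i)] Let $\theta\in\Theta$ with $|\theta|\le CL$. For a.e.\ $t\in(0,T)$ the process
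\[
\Delta^\eps=Y[\eps^{-1/2}\theta\one_{(t,t+\eps]}]-\sum_{l=1}^nG^l_{t,\eps}\,\Phi^t\theta(t,l)
\]
vanishes before $t$, $(\Delta^\eps)^*$ is bounded in $L^2$, and $\sup_{s\ge t+\eps}|\Delta^\eps(s)|\to0$ in probability.
\item[(ii)] Fix finitely many times $t_i$. Let $\Xi_\eps$ be bounded in $L^4$ and measurable with respect to the increments of $B$ in the intervals $[t_i,t_i+\eps]$. Then $\Xi_\eps-\E\Xi_\eps\to0$ weakly in $L^4$.
\end{description}
\end{lemma}

\pf (i) The first two claims are clear from Lemma \ref{lin}(i). By Lemma \ref{lin}(ii) at $\tau=t+\eps$, it is enough to show that $\Delta^\eps(t+\eps)\to0$ in probability.

At time $t+\eps$, the term $I(AY_\cdot)$, the drift part of the forcing and $\Phi^t-\mathrm{Id}$ are $O(\sqrt\eps)$ in $L^2$. If $t$ is a Lebesgue point of $\theta$ in mean square, the Brownian part of the forcing differs from $\sum_lG^l_{t,\eps}\theta(t,l)$ by $o(1)$ in $L^2$. For the jump part, take a set $\mathcal O$ with $\nu(\mathcal O)<\infty$. With probability tending to one there is no jump with mark in $\mathcal O$, and the corresponding compensator is $O(\sqrt\eps)$. The other marks contribute a second moment of at most $C\int_{\R_0\setminus\mathcal O}L^2d\nu$, which can be made arbitrarily small.

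(ii) Consider the $\sigma$-field generated by $\mathcal F_0$, $N$ and the increments of $B$ outside the intervals. It is independent of $\Xi_\eps$. Since $B$ is continuous, it increases to the whole $\sigma$-field as $\eps\downarrow0$. Now approximate a given element of $L^{4/3}$ by its conditional expectations. \eop

We also need a variation of constants formula for Brownian forcing. With memory there is no inverse flow, so we use a regularized forward integral.

\begin{lemma}\label{voc}
Let $c$ be bounded and predictable, and fix $j$. For $0\le\rho\le s\le T$ put
\[
\xi^t_\eps(s)=\frac{B^j((t+\eps)\wedge s)-B^j(t\wedge s)}{\eps},\qquad
\mathcal Y^\eps(s,\rho)=\int_0^\rho\xi^t_\eps(s)\Phi^t(\rho)c(t)dt .
\]
Then, in $L^2(\Omega)$,
\[
\sup_{\rho\le s\le T}\big|\mathcal Y^\eps(s,\rho)-Y[c\,dB^j+\sigma^j_xc\,dt](\rho)\big|\to0 .
\]
\end{lemma}

\pf Put $Y^\eps(\rho)=\mathcal Y^\eps(\rho,\rho)$, and let $c=0$ at negative times. Let $O_\eps$ be the largest oscillation of $B^j$ on a subinterval of $[0,T]$ of length $\eps$, so that $\|O_\eps\|_{L^4}\le C\eps^{1/3}$. We have $\xi^t_\eps(s)=\xi^t_\eps(\rho)$ for $t\le\rho-\eps$. Hence, by H\"older's inequality,
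\begin{equation}\label{osc}
|\mathcal Y^\eps(s,\rho)-Y^\eps(\rho)|\le\frac{CO_\eps}{\eps}\int_{(\rho-\eps)^+}^\rho(\Phi^t)^*dt\le CO_\eps\eps^{-1/4}\Big(\int_0^T((\Phi^t)^*)^4dt\Big)^{1/4}.
\end{equation}
The right side does not depend on $(s,\rho)$ and is $O(\eps^{1/12})$ in $L^2$.

Apply the product rule to $\xi^t_\eps\Phi^tc(t)$ and integrate in $t$. This gives
\[
Y^\eps=Y[\theta^\eps+c^\eps dB^j+\alpha^\eps dt],
\]
where $\theta^\eps(s)=A(s)\big(\mathcal Y^\eps(s,s-\cdot)-Y^\eps_s\big)$ and
\[
c^\eps(s)=\frac1\eps\int_{s-\eps}^s\Phi^t(s)c(t)dt,\qquad\alpha^\eps(s)=\frac1\eps\int_{s-\eps}^sA(s,j)\Phi^t_s\,c(t)dt .
\]
By \eqref{osc}, $\theta^\eps\to0$ in $\Theta$. For $0\le s-t\le\eps$ we have
\[
\E\|\Phi^t_s-\mathrm{Id}\,\one_{\{0\}}\|^2\le C\big(\eps+\varrho((0,\eps])\big)\to0 .
\]
The moving averages of $c$ converge to $c$ in $\mathbb L^2$. Therefore $c^\eps\to c$ and $\alpha^\eps\to\sigma^j_xc$ in $\mathbb L^2$. Lemma \ref{lin}(i) and \eqref{osc} finish the proof. \eop

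\section{Optimal control of the memory mean-field equation}

The performance functional is
\[
J(u)=\E\Big[\int_0^T\ell(t,X_t,M_t,u_t)dt+h(X_T,M_T)\Big].
\]

\begin{problem}
Maximize $J$ over $\mathcal U^{ad}$.
\end{problem}

\begin{definition}\rm
For $\pi=(p,q,r)\in\Theta$, with the convention $\pi(T)=0$, the \emph{Hamiltonian} is
\[
H(t,z)=\ell(t,z)+\int\pi(t,\zeta)\cdot f(t,\zeta,z)\bar\nu(d\zeta)
=\ell+p\cdot b+\sum_jq^j\cdot\sigma^j+\int_{\R_0}r\cdot\gamma\,d\nu .
\]
\end{definition}

We write $|\pi(t)|$ for the norm in $L^2(\bar\nu)$. By \eqref{seg} and the Riesz theorem there is a unique deterministic $\psi\in L^2(\lambda;\mathcal M)$ such that
\begin{equation}\label{psi}
\int\langle\psi,\mu\rangle d\lambda=\E\int\nabla_{\bar m}H(t)\mu_t\,\mathsf m(dt)\quad\text{for all }\mu\in L^2(\lambda;\mathcal M).
\end{equation}
This multiplier takes the place of the operator-valued adjoint of \cite{AO}. The \emph{first-order adjoint equation} is
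\begin{equation}\label{adj}
\langle\pi,\vartheta\rangle_\Theta=\E\int\nabla_{\bar x}H(t)(I\vartheta)_t\,\mathsf m(dt)+\E\int\langle\psi,\varphi'(\hat X)I\vartheta\rangle d\lambda\quad\text{for all }\vartheta\in\Theta .
\end{equation}
The right side has the form $\E\int g\cdot I\vartheta\,d\lambda$ for an adapted $g\in L^2(\lambda\otimes\mathbb P)$, which depends on future values of $\pi$. By martingale representation, \eqref{adj} is therefore the advanced backward equation
\[
p(t)=\int_{[t,T]}g\,d\lambda-\sum_j\int_t^Tq^jdB^j-\int_t^T\!\!\int_{\R_0}r\,d\tilde N .
\]

\begin{lemma}\label{first}
Equation \eqref{adj} has a unique solution $\pi\in\Theta$. For all $Y\in\mathcal S^4$,
\begin{equation}\label{weighted}
\E\int_0^T|\pi(t)|^2\sup_{s<t}|Y(s)|^2dt\le C\|Y\|^2_{\mathcal S^4}.
\end{equation}
\end{lemma}

\pf For $\vartheta\in\Theta$ let $\mathbf x=(I\vartheta,\E[\varphi'(\hat X)I\vartheta],0)$. By \eqref{psi}, equation \eqref{adj} says that
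\[
\langle\pi,\vartheta-\nabla f\,\mathbf x_\cdot\rangle_\Theta=\E\int\nabla\ell(t)\mathbf x_t\,\mathsf m(dt).
\]
By Lemma \ref{lin}(i), the map $\vartheta\mapsto\vartheta-\nabla f\,\mathbf x_\cdot$ is an isomorphism of $\Theta$. The Riesz theorem gives existence and uniqueness.

Taking $\vartheta=AY[\theta]_\cdot+\theta$ in \eqref{adj} gives $\langle\pi,\theta\rangle_\Theta\le\E[\Xi\,Y[\theta]^*]$, where $\Xi=C(1+\int\|\nabla\ell\|d\mathsf m)$ belongs to $L^4$. Let $V(t)=\sup_{s<t}|Y(s)|^2$ and $\theta=\pi\one_{\{V>x\}}$. Then $Y[\theta]=0$ on $\{V(T)\le x\}$, so
\[
\|\theta\|^2=\langle\pi,\theta\rangle_\Theta\le C\|\Xi\one_{\{V(T)>x\}}\|_{L^2}\|\theta\| .
\]
Thus $\|\theta\|^2\le C\E[\Xi^2\one_{\{V(T)>x\}}]$. Integrating over $x>0$ bounds the left side of \eqref{weighted} by $C\E[\Xi^2V(T)]$, and the Cauchy--Schwarz inequality applies. \eop

For triples $\mathbf z=(Z,\mu,v)$ and $\mathbf z'=(Z',\mu',v')$ define
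\[
\mathcal B(\mathbf z,\mathbf z')=\E\int\nabla^2H(t)(\mathbf z_t,\mathbf z'_t)\,\mathsf m(dt)+\E\int\langle\psi,\varphi''(\hat X)(Z,Z')\rangle d\lambda .
\]
Put $\mathcal H(Y)=\mathcal B((Y,0,0),(Y,0,0))$. The next result constructs the \emph{second-order adjoint}.

\begin{theorem}\label{second}
There are predictable $d\times d$ matrix processes $P(s,\zeta)$ and $\Gamma(s,\zeta,\rho)$, with $P$ symmetric, $P(s,0)=0$ and
\[
\E\int_0^T\!\!\int\Big(L^2|P|^2+\int|\Gamma|^2d\lambda\Big)d\bar\nu\,ds<\infty,
\]
such that for all $\theta\in\Theta_4$ and $Y=Y[\theta]$,
\begin{equation}\label{adj2}
\mathcal H(Y)=\E\int_0^T\!\!\int\theta\cdot\Big(P\theta+2PAY_s+2\int\Gamma(s,\zeta,\rho)Y(\rho\wedge s)\lambda(d\rho)\Big)\bar\nu(d\zeta)ds .
\end{equation}
\end{theorem}

\pf Take finitely many $\theta_i\in\Theta_4$ and $c_i\in\R$. With $Y_i=Y[\theta_i]$ put
\begin{align*}
\mathbf Y(\rho,\rho')&=\sum c_i\,Y_i(\rho)\otimes Y_i(\rho'),\qquad
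\mathbf G(s,\zeta,\rho)=\sum c_i\,\theta_i(s,\zeta)\otimes Y_i(\rho\wedge s),\\
\mathbf D(s,\zeta)&=\one_{\{\zeta\ne0\}}\sum c_i\big(\theta_i\otimes\theta_i+\theta_i\otimes AY_{i,s}+AY_{i,s}\otimes\theta_i\big).
\end{align*}
Define
\[
y(\rho,\rho')=\E|\mathbf Y(\rho,\rho')|^2,\quad g(\rho)=\E\int_0^T\!\!\int|\mathbf G(s,\zeta,\rho)|^2d\bar\nu\,ds,\quad
\|\mathbf D\|^2=\E\int_0^T\!\!\int\frac{|\mathbf D|^2}{L^2}d\bar\nu\,ds .
\]
Since $Y_i\in\mathcal S^4$, the functions $y$ and $g$ are bounded and $\|\mathbf D\|$ is finite. Both functions vanish when an argument is negative. Fix any number $\Upsilon>\int g\,d\lambda+\|\mathbf D\|^2$. We claim that
\begin{equation}\label{tensor}
y(\rho,\rho')\le C\big(g(\rho)+g(\rho')+\Upsilon\big),
\end{equation}
with $C$ independent of the family $(c_i,\theta_i)$ and of $\Upsilon$.

Apply the product rule to $Y_i(\cdot\wedge\rho)\otimes Y_i(\cdot\wedge\rho')$ and sum with the weights $c_i$. This writes $\mathbf Y(\rho,\rho')$ as a sum of three terms. The first is the integral $I$, up to time $\rho$, of
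\[
\int A(s,\zeta,a)\mathbf Y(s-a,\rho'\wedge s)\varrho(da)+\mathbf G(s,\zeta,\rho').
\]
The second is its transpose with $\rho$ and $\rho'$ exchanged. The third is the bracket. It is the integral up to $\rho\wedge\rho'$, against $ds$ for $\zeta=1,\dots,n$ and against $N$ for $\zeta\in\R_0$, of
\[
\mathbf F(s,\zeta)=\iint A(s,\zeta,a)\mathbf Y(s-a,s-a')A(s,\zeta,a')^\top\varrho(da)\varrho(da')+\mathbf D(s,\zeta).
\]
Write $N=\tilde N+\nu\,ds$. Since $L$ is bounded and square integrable, the second moment of the bracket is at most $C\E\int_0^{\rho\wedge\rho'}\!\int|\mathbf F|^2L^{-2}d\bar\nu\,ds$. With \eqref{doob} and the symmetry of $y$ we obtain
\begin{align*}
y(\rho,\rho')\le{}&C\big(g(\rho)+g(\rho')+\|\mathbf D\|^2\big)
+C\int_0^{\rho\vee\rho'}\!\!\iint y(s-a,s-a')\varrho(da)\varrho(da')ds\\
&+C\int_0^{\rho\vee\rho'}\!\!\int\big(y(s-a,\rho\wedge s)+y(s-a,\rho'\wedge s)\big)\varrho(da)ds .
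\end{align*}
Let $\bar y(t)$ be the supremum of $y(\rho,\rho')/(g(\rho)+g(\rho')+\Upsilon)$ over $\rho,\rho'\le t$. It is finite. Put $\bar g(s)=\int g(s-a)\varrho(da)$. Then $g\le\bar g$ and $\int_0^T\bar g\,ds\le\Upsilon$. Since $g(\rho\wedge s)\le g(\rho)+\bar g(s)$, the last inequality gives
\[
\bar y(t)\le C+C\int_0^t\bar y(s)\big(1+\bar g(s)/\Upsilon\big)ds .
\]
Gronwall's lemma proves \eqref{tensor}.

By (A3), $\nabla^2_{\bar x\bar x}H(t)$ has a kernel whose norm in $L^2(\varrho\otimes\varrho)$ is at most $C(1+|\pi(t)|)$. The Cauchy--Schwarz inequality and \eqref{tensor} therefore give
\[
\Big|\sum c_i\mathcal H(Y_i)\Big|^2\le C\iiint y(t-a,t-a')\varrho(da)\varrho(da')\mathsf m(dt)+C\int y(\rho,\rho)\lambda(d\rho)\le C\Upsilon .
\]
Thus $(\mathbf G,\mathbf D)\mapsto\sum c_i\mathcal H(Y_i)$ is a well-defined linear functional, bounded for the Hilbert norm $(\int g\,d\lambda+\|\mathbf D\|^2)^{1/2}$. Its Riesz representative can be written as $(2\Gamma,L^2P)$. For a family with one element this is \eqref{adj2}. \eop

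The results below hold for every pair $(P,\Gamma)$ with these properties. Without memory, jumps and mean-field terms, Peng's second adjoint provides such a pair; see Section 5.1.

\subsection{The second variation}

All derivatives are set equal to zero after time $T$. Put
\[
\nabla_{\bar u}H^t=\int\nabla_{\bar u}H(t+a)(a)\varrho(da),\qquad
Q(v,w)=\mathcal B(\mathbf z^v,\mathbf z^w),\qquad Q^0(v,w)=\mathcal B(\mathbf y^v,\mathbf y^w).
\]
We write $Q(v)=Q(v,v)$ and $Q^0(v)=Q^0(v,v)$. Since $\|\nabla^2H\|\le C(1+|\pi|)$, both forms are bounded on $\mathbb L^4$.

\begin{lemma}\label{variation}
\begin{description}
\item[(i)] For bounded $v$,
\[
J(\hat u+\eps v)=J(\hat u)+\eps\,\E\int_0^T\nabla_{\bar u}H^t\cdot v(t)dt+\tfrac12\eps^2Q(v)+o(\eps^2).
\]
\item[(ii)] Let $v_i,w_i\in\mathbb L^4$. If $v_i\to0$ weakly in $\mathbb L^2$ and $(w_i)$ is bounded in $\mathbb L^2$, then $(Q-Q^0)(v_i,w_i)\to0$. Moreover $|(Q-Q^0)(v,w)|\le C\|v\|_2\|w\|_2$.
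\item[(iii)] There is a strictly positive $\mathbb G$-predictable $\kappa\in\mathbb L^2$ such that
\begin{equation}\label{weight}
Q(w)\ge-\E\int_0^T\kappa|w|^2dt\quad\text{for all bounded $\mathbb G$-predictable }w .
\end{equation}
\end{description}
\end{lemma}

\pf (i) Let $X$ and $z_t$ correspond to $\hat u+\eps v$. Use \eqref{adj} with $\vartheta=f(z_\cdot)-f(\hat z_\cdot)$, so that $I\vartheta=X-\hat X$, and use \eqref{psi} with $\mu=M-\hat M$. Then
\begin{align*}
J(\hat u+\eps v)-J(\hat u)={}&\eps\,\E\int_0^T\nabla_{\bar u}H^t\cdot v(t)dt\\
&+\E\int\big(H(t,z_t)-H(t,\hat z_t)-\nabla H(t)(z_t-\hat z_t)\big)\mathsf m(dt)\\
&+\E\int\big\langle\psi,\varphi(X)-\varphi(\hat X)-\varphi'(\hat X)(X-\hat X)\big\rangle d\lambda .
\end{align*}
By Lemma \ref{lin}(iii), $(z_t-\hat z_t)/\eps\to\mathbf z^v_t$ in $L^4(\mathsf m\otimes\mathbb P)$. The Hessian of $H$ is continuous and has a square integrable bound. Taylor's formula and dominated convergence give the claim.

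(ii) Put $\mathbf e^v=\mathbf z^v-\mathbf y^v=(E^v,\mu^v,0)$, where $E^v=Y[\nabla_{\bar m}f\,\mu^v_\cdot]$, and
\[
\|\mathbf e^v\|_*^2=\E\int(1+|\pi|^2)\|\mathbf e^v_t\|^2\mathsf m(dt)+\|E^v\|^2_{\mathcal S^2}.
\]
For $v\in\mathbb L^2$ we have $\sup|\mu^v|\le C\|v\|_2$. Lemma \ref{lin}(i) and \eqref{weighted} then give $\|\mathbf e^v\|_*\le C\|v\|_2$.

For each $t$, the map $\Xi\mapsto\E[\varphi'(\hat X(t))\Xi]$ is Hilbert--Schmidt from $L^2(\Omega;\R^d)$ to $\mathcal M$. So if $v_i\to0$ weakly, then $\mu^{v_i}\to0$ pointwise and boundedly. It follows that $E^{v_i}\to0$ in $\mathcal S^4$ and $\|\mathbf e^{v_i}\|_*\to0$. Now
\[
(Q-Q^0)(v,w)=\mathcal B(\mathbf z^v,\mathbf e^w)+\mathcal B(\mathbf e^v,\mathbf y^w),
\]
and the two terms are bounded by $C\|v\|_2\|\mathbf e^w\|_*$ and $C\|\mathbf e^v\|_*\|w\|_2$. Along $(v_i,w_i)$ the second term tends to zero. For the first, pass to a subsequence with $w_i\to w$ weakly. Then $\|\mathbf e^{w_i}-\mathbf e^w\|_*\to0$, and $\mathcal B(\mathbf z^{v_i},\mathbf e^w)\to0$ by weak convergence.

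(iii) Take finitely many bounded $\mathbb G$-predictable $w_i$ and independent random signs $\epsilon_i$. By Khintchine's inequality,
\[
-\sum Q(w_i)=-\E_\epsilon Q\Big(\sum\epsilon_iw_i\Big)\le C\,\E_\epsilon\Big\|\sum\epsilon_iw_i\Big\|_4^2\le C'\Big\|\sum|w_i|^2\Big\|_2 .
\]
The pairs $(\sum|w_i|^2,-\sum Q(w_i))$ form a convex cone in the product of $\R$ and the $\mathbb G$-predictable part of $\mathbb L^2$. It is disjoint from the open convex cone $\{(g,x):x>C'\|g\|_2\}$. Separating the two cones gives a $\mathbb G$-predictable $\kappa_0\in\mathbb L^2$ with $-Q(w)\le\E\int\kappa_0|w|^2dt$. Take $\kappa=1+\kappa_0^+$. \eop

Any $\kappa$ as in (iii) is called a \emph{weight}. If $Q$ is bounded on $\mathbb L^2$, as in linear-quadratic problems, there is a constant weight.

We now insert $\theta=Fv_\cdot$ in \eqref{adj2}. Define
\begin{align*}
\mathbf R(s)&=\nabla^2_{\bar u\bar u}H(s)+\int F^*PF\,d\bar\nu,\\
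\mathbb S(s)Y&=\nabla^2_{\bar u\bar x}H(s)Y_s+\int F^*\Big(PAY_s+\int\Gamma(s,\zeta,\rho)Y(\rho\wedge s)\lambda(d\rho)\Big)\bar\nu(d\zeta).
\end{align*}
By (A3) and Theorem \ref{second}, $\mathbf R(s)$ has a kernel $\mathbf R(s,a,a')$ in $L^2(ds\otimes\varrho\otimes\varrho\otimes\mathbb P)$. Likewise $(\mathbb S(s)Y)(a)=\int\mathbb S(s,a,d\rho)Y(\rho)$ for a matrix measure on $[0,s]$. Its total variation is in $L^2(ds\otimes\varrho\otimes\mathbb P)$, by Minkowski's inequality. Put
\[
\mathbf S(s,d\rho)=\int\mathbb S(s+a,a,d\rho)\varrho(da),\qquad\mathbf S(s)Y=\int\mathbf S(s,d\rho)Y(\rho).
\]
The total variation $\Sigma(s)=|\mathbf S|(s,[0,T])$ is in $L^2(ds\otimes\mathbb P)$. By \eqref{adj2} and polarization,
\begin{equation}\label{structure}
Q^0(v,w)=\E\int_0^T\Big(\mathbf R(s)(v_s,w_s)+v(s)\cdot\mathbf S(s)Y^w+w(s)\cdot\mathbf S(s)Y^v\Big)ds .
\end{equation}
The maximum principles are stated in terms of the matrices
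\begin{equation}\label{RKS}
R(t)=\sum_a\varrho(\{a\})^2\,\mathbf R(t+a,a,a),\qquad K(s,t)=\mathbf S(s)\Phi^t,\qquad S(s)=\mathbf S(s,\{s\}),
\end{equation}
where the sum is over the atoms of $\varrho$. For an atom $a$, let $\sigma^j_{u,a}(s)=\varrho(\{a\})F(s,j,a)$. This is the partial derivative of $\sigma^j(s)$ with respect to $u(s-a)$.

\begin{remark}\rm
Let $\alpha$ and $w$ be bounded, with $\alpha=0$ after some time $t_0$ and $w=0$ before $t_0$. Then \eqref{drift} and the polarized form of \eqref{adj2} give
\[
\mathcal B\big((Y[\alpha\,dt],0,0),\mathbf y^w\big)=\E\iint w(s)\cdot K(s,t)\alpha(t)\,dt\,ds .
\]
So for $s>t$, $\E[K(s,t)|\mathcal F_s]$ is a mixed second derivative with the law frozen. It does not depend on the choice of $(P,\Gamma)$.
\end{remark}

\subsection{A necessary maximum principle of second order}

\begin{definition}\rm
A bounded $\mathbb G$-predictable process $v$ is
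\begin{itemize}
\item \emph{feasible} if $\hat u+\eps v\in\mathcal U^{ad}$ for some $\eps>0$;
\item \emph{critical} if it is feasible and $v(t)\cdot\E[\nabla_{\bar u}H^t|\mathcal G_t]=0$;
\item \emph{two-sided} if $v$ and $-v$ are critical;
\item \emph{singular} if it is critical and $v(t)\cdot\E[R(t)|\mathcal G_t]v(t)=0$.
\end{itemize}
We say that $B^j$ is \emph{observed with lag} $\eta\ge0$ if $B^j(t)$ is $\mathcal G_{t+\eta}$-measurable for all $t\le T-\eta$.
\end{definition}

Since $U$ is convex, the feasible directions and the critical directions form convex cones. All four classes are stable under multiplication by bounded non-negative $\mathbb G$-predictable processes.

\begin{theorem}[Necessary maximum principle]\label{main}
Assume (A1)--(A3), and let $\hat u$ be optimal.
\begin{description}
\item[(i)] Every feasible $v$ satisfies $v(t)\cdot\E[\nabla_{\bar u}H^t|\mathcal G_t]\le0$.
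\item[(ii)] Every critical $v$ satisfies $v(t)\cdot\E[R(t)|\mathcal G_t]v(t)\le0$.
\item[(iii)] Let $B^j$ be observed with lag $\eta$, let $a$ be an atom of $\varrho$ and let $\kappa$ be a weight. Let $v$ and $w$ be critical, with $|w|\le1$, and put
\[
\Lambda(s,t)=\one_{\{s>t+a+\eta\}}\,w(s)\cdot\E\big[K(s,t+a)\sigma^j_{u,a}(t+a)\,\big|\,\mathcal G_s\big]v(t).
\]
Then
\begin{equation}\label{reaction}
\E\Big[v(t)\cdot R(t)v(t)+\frac12\int_0^T\frac{\Lambda(s,t)^2}{\kappa(s)}ds\,\Big|\,\mathcal G_t\Big]\le0 .
\end{equation}
If $w$ is two-sided, the factor $\frac12$ can be replaced by $1$.
\item[(iv)] If in (iii) the direction $v$ is singular, then $\Lambda(s,t)=0$ for a.e.\ $(s,t,\omega)$.
\end{description}
\end{theorem}

For $U=\R^k$, part (i) is the condition $\E[\nabla_{\bar u}H^t|\mathcal G_t]=0$ of \cite{AO}, written with our adjoint. In that case every bounded $\mathbb G$-predictable process is two-sided.
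\medskip

\pf Replacing $v$ by $\one_Dv$, with $D$ any $\mathbb G$-predictable set, we see that it suffices to prove (i)--(iii) after integration in $(t,\omega)$. Lemma \ref{variation}(i) then gives (i), and also
\begin{equation}\label{Qneg}
Q(v)\le0\quad\text{for all critical }v .
\end{equation}
Part (iv) follows from (iii), since a weight exists.

\emph{Step 1: short variations.} For critical $v$ put $v^{t,\eps}=\eps^{-1/2}v\one_{(t,t+\eps]}$. These directions are critical and bounded in $\mathbb L^2$. For each $t$ they tend weakly to zero. If $(w^t)$ is any measurable family which is bounded in $\mathbb L^2$, then
\begin{equation}\label{small}
\int_0^T\Big|\E\int_0^Tv^{t,\eps}\cdot\mathbf SY^{w^t}ds\Big|dt\le C\eps^{-1/2}\int_0^T\!\!\int_t^{(t+\eps)\wedge T}\|\Sigma(s)\|_{L^2(\Omega)}ds\,dt\le C\sqrt\eps .
\end{equation}
Next, $\int_0^T\mathbf R(s)(v^{t,\eps}_s,v^{t,\eps}_s)dt$ is the integral of $v(s-a)\cdot\mathbf R(s,a,a')v(s-a')$ against $\varrho\otimes\varrho$, with the factor
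\[
\eps^{-1}\mathrm{Leb}\{t\in[0,T]:\ s-a,\ s-a'\in(t,t+\eps]\}.
\]
This factor is at most one, and for $s>a$ it converges to $\one_{\{a=a'\}}$. On the diagonal, $\varrho\otimes\varrho$ is carried by the atoms. By \eqref{structure}, \eqref{small}, Lemma \ref{variation}(ii) and dominated convergence,
\begin{equation}\label{legendre}
\int_0^TQ(v^{t,\eps})dt\longrightarrow\E\int_0^Tv\cdot Rv\,dt .
\end{equation}
Together with \eqref{Qneg}, this proves (ii).

\emph{Step 2: the reaction.} Let $\alpha(s,t)$ be bounded, real, $\mathbb G$-predictable in $s$, jointly measurable, and zero for $s\le t+a+\eta$. Let $\phi(x)=(-x_1)\vee(x\wedge x_1)$ with $x_1>0$. For a standard normal variable $G$ put $c_1=\E[G\phi(G)]$ and $c_2=\E[\phi(G)^2]$. Define
\begin{equation}\label{wte}
w^{t,\eps}(s)=\big(\alpha(s,t)\,\phi(G^j_{t+a,\eps})\big)^+\,\one_{\{s>t+a+\eta+\eps\}}\,w(s).
\end{equation}
By the assumption on the lag, these uniformly bounded processes are critical. We claim that
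\begin{equation}\label{cross}
\int_0^TQ(v^{t,\eps},w^{t,\eps})dt\longrightarrow\frac{c_1}2\,\E\iint\alpha\Lambda\,ds\,dt .
\end{equation}

By Lemma \ref{variation}(ii) we may replace $Q$ by $Q^0$. After integration in $t$, the first term of \eqref{structure} is $O(\sqrt\eps)$, because $\int_0^T|v^{t,\eps}(s)|dt\le C\sqrt\eps$. The second term is $O(\sqrt\eps)$ by \eqref{small}. There remains
\begin{equation}\label{third}
\E\int_0^Tw^{t,\eps}(s)\cdot\mathbf S(s)Y[\theta]\,ds\qquad\text{with }\theta=Fv^{t,\eps}_\cdot .
\end{equation}
This expression is linear in $\theta$ and bounded by $C\|\theta\|$.

Let $\mathcal A$ be a finite set of atoms containing $a$, and put $\theta_{a'}(s,\zeta)=\varrho(\{a'\})F(s,\zeta,a')v(s-a')$. Then
\[
Fv^{t,\eps}_\cdot=\sum_{a'\in\mathcal A}\eps^{-1/2}\theta_{a'}\one_{(t+a',t+a'+\eps]}+\vartheta^{t,\eps},
\]
where $\vartheta^{t,\eps}$ is the integral over $[0,\delta]\setminus\mathcal A$. Let $\beta_\eps$ be the supremum of $\varrho(\mathcal I\setminus\mathcal A)$ over intervals $\mathcal I$ of length $\eps$. By the Cauchy--Schwarz inequality,
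\[
|\vartheta^{t,\eps}(s,\zeta)|^2\le\frac{C\beta_\eps}\eps\int\one_{\{t<s-a'\le t+\eps\}}|F(s,\zeta,a')|^2\varrho(da').
\]
Hence $\int_0^T\|\vartheta^{t,\eps}\|^2dt\le C\beta_\eps$. As $\eps\downarrow0$, $\beta_\eps$ tends to the largest mass of a point outside $\mathcal A$. This is arbitrarily small for large $\mathcal A$. So it suffices to find the limit of \eqref{third} for each term of the sum and a.e.\ $t$; these terms are bounded uniformly in $t$ and $\eps$.

Fix $a'\in\mathcal A$ with $t'=t+a'<T$. Let $\Delta^\eps$ be the error of Lemma \ref{spike}(i) for $\theta_{a'}$ at $t'$. Then
\[
|\mathbf S(s)\Delta^\eps|\le|\mathbf S|(s,[t',t'+\eps])\,(\Delta^\eps)^*+\Sigma(s)\sup_{\rho\ge t'+\eps}|\Delta^\eps(\rho)| .
\]
For all but countably many $t'$, we have $|\mathbf S|(s,[t',t'+\eps])\to0$ in $L^2(ds\otimes\mathbb P)$. The last supremum tends to zero in probability and is bounded in $L^2$, so it tends to zero weakly in $L^2$. Therefore $\E\int|\mathbf S\Delta^\eps|ds\to0$. Up to $o(1)$, the contribution of $a'$ to \eqref{third} is thus
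\[
\sum_l\E\Big[G^l_{t',\eps}\int_0^Tw^{t,\eps}(s)\cdot K(s,t')\theta_{a'}(t',l)\,ds\Big].
\]
Here $|K(s,t')|\le\Sigma(s)(\Phi^{t'})^*$, which is in $L^{4/3}(ds\otimes\mathbb P)$. In particular, dropping the indicator in \eqref{wte} costs $o(1)$.

Write $(\alpha\phi)^+=\alpha^+\phi^++\alpha^-\phi^-$. By Lemma \ref{spike}(ii), the products $G^l_{t',\eps}\phi(G^j_{t+a,\eps})^\pm$ may be replaced by their means. These equal $\pm c_1/2$ if $(a',l)=(a,j)$. Otherwise they vanish for small $\eps$, by independence. Since $\theta_a(t+a,j)=\sigma^j_{u,a}(t+a)v(t)$, this proves \eqref{cross}.

\emph{Step 3: conclusion.} By \eqref{Qneg} and \eqref{weight},
\[
0\ge Q(v^{t,\eps}+w^{t,\eps})\ge Q(v^{t,\eps})+2Q(v^{t,\eps},w^{t,\eps})-\E\int_0^T\kappa|w^{t,\eps}|^2ds .
\]
Integrate in $t$ and let $\eps\downarrow0$. Use \eqref{legendre}, \eqref{cross} and, for the last term, Lemma \ref{spike}(ii) and $|w|\le1$. The result is
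\[
\E\int_0^Tv\cdot Rv\,dt+\frac12\,\E\iint\big(2c_1\alpha\Lambda-c_2\kappa\alpha^2\big)ds\,dt\le0 .
\]
Let $x_1\to\infty$, so that $c_1,c_2\to1$. Then take $\alpha=\kappa^{-1}\Lambda\one_{\{|\Lambda|\le i\kappa\}}$ and let $i\to\infty$. This gives the integrated form of \eqref{reaction}. If $w$ is two-sided, we omit the positive part in \eqref{wte}. The same computation then has $1$ in place of $\frac12$. \eop

\subsection{A maximum principle for singular directions}

In this subsection we add the following assumptions.

\begin{description}
\item[(B1)] The functions $f$ and $\ell$ depend on $\bar u$ only through $\bar u(0)$.
\item[(B2)] The $\sigma$-field $\mathcal G_t$ is non-atomic for each $t>0$.
\item[(B3)] Each $B^j$ for which $\sigma^j_u\not\equiv0$ is $\mathbb G$-adapted. There is a Borel set $\mathcal O\subset\R_0$ such that $\gamma_u=0$ outside $\mathcal O$ and the restriction of $N$ to $\mathcal O$ is $\mathbb G$-adapted. Moreover $\int|\gamma_u|d\nu\le C$.
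\end{description}

Assumption (B2) holds as soon as one $B^j$ is $\mathbb G$-adapted. Assumption (B1) places no restriction on the memory of the state and the law. It also allows moving averages of $u$ with kernels of bounded variation, since one can add $\int u\,dt$ to the state and integrate by parts. Define the bounded matrix process
\[
\tilde b(t)=b_u(t)-\sum_j\sigma^j_x(t)\sigma^j_u(t)-\int_{\R_0}\gamma_u(t,\zeta)\nu(d\zeta).
\]

\begin{theorem}[Singular maximum principle]\label{singular}
Assume (A1)--(A3) and (B1)--(B3), and let $\hat u$ be optimal.
\begin{description}
\item[(i)] Let $v$ be singular. Suppose that $\gamma_uv\equiv0$ or that $v$ is two-sided. Then
\begin{equation}\label{reduced}
Q^0(v)=2\,\E\int_0^T\!\!\int_0^sv(s)\cdot K(s,t)\tilde b(t)v(t)\,dt\,ds\le0,
\end{equation}
and
\begin{equation}\label{jacobson}
v(t)\cdot\E[S(t)\tilde b(t)\,|\,\mathcal G_t]\,v(t)\le0 .
\end{equation}
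\item[(ii)] If $v_1$ and $v_2$ are singular and two-sided, then
\[
v_1(t)\cdot\E[S(t)\tilde b(t)\,|\,\mathcal G_t]\,v_2(t)=v_2(t)\cdot\E[S(t)\tilde b(t)\,|\,\mathcal G_t]\,v_1(t).
\]
\end{description}
\end{theorem}

\pf By (B1), $\mathbf R(s)(v_s,w_s)=v(s)\cdot R(s)w(s)$, and $\mathbf S(s,\cdot)$ is carried by $[0,s]$.

\emph{Step 1: $Q^0(v)\le0$ for critical $v$.} By continuity in $\mathbb L^4$ we may assume that $v=0$ on $[0,t_0]$ for some $t_0>0$. Using (B2), split $\Omega$ into $i$ sets $D\in\mathcal G_{t_0}$ of probability $1/i$. Since $Y^{\one_Dv}=\one_DY^v$, \eqref{Qneg} gives
\[
Q^0(v)=\frac1i\sum_DQ^0(\sqrt i\,\one_Dv)\le\max_D\big|(Q-Q^0)(\sqrt i\,\one_Dv)\big| .
\]
For any choice of $D=D_i$, the sequence $\sqrt i\,\one_{D_i}v$ tends weakly to zero in $\mathbb L^2$. By Lemma \ref{variation}(ii), the right side tends to zero.

In Steps 2 and 3, let $v$ be as in (i) and let $w$ be critical. Consider the bounded linear functional
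\[
\mathcal W(\theta)=\E\int_0^Tw(s)\cdot\mathbf S(s)Y[\theta]\,ds,\qquad\theta\in\Theta .
\]

\emph{Step 2: the Brownian forcing.} Let $\sigma^j_u\not\equiv0$ and $c=\sigma^j_uv$. Theorem \ref{main}(iv), with $a=\eta=0$, gives
\[
\E[w(s)\cdot K(s,t)c(t)\,|\,\mathcal G_s]=0\quad\text{for a.e. }t<s .
\]
The variables $\xi^t_\eps(s)$ of Lemma \ref{voc} are $\mathcal G_s$-measurable by (B3). Hence
\[
\E\int_0^Tw(s)\cdot\mathbf S(s)\mathcal Y^\eps(s,\cdot)\,ds=\E\int_0^T\!\!\int_0^s\xi^t_\eps(s)\,w(s)\cdot K(s,t)c(t)\,dt\,ds=0 .
\]
Letting $\eps\downarrow0$, we get from Lemma \ref{voc}
\begin{equation}\label{killB}
\mathcal W(\sigma^j_uv\,dB^j+\sigma^j_x\sigma^j_uv\,dt)=0 .
\end{equation}

\emph{Step 3: the jump forcing.} Let $\theta^N\in\Theta$ have jump component $\gamma_uv$, drift component $\int\gamma_uv\,d\nu$ and no Brownian component. We claim that
\begin{equation}\label{killN}
\mathcal W(\theta^N)=0 .
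\end{equation}
Only the case of a two-sided $v$ needs proof. Take $\mathcal O'\subset\mathcal O$ with $\nu(\mathcal O')<\infty$. Let $\tau$ be one of the successive jump times $\tau_1,\tau_2,\dots$ of $N$ with mark in $\mathcal O'$, and let $\zeta_\tau$ be its mark. Put $c_\tau=\gamma_u(\tau,\zeta_\tau)v(\tau)$ if $\tau\le T$, and $c_\tau=0$ otherwise.

For $t+\eps<T$, the event $D=\{t<\tau\le t+\eps\}$ belongs to $\mathcal G_{t+\eps}$ and to $\mathcal F_\tau$, and $\mathbb P(D)\le\nu(\mathcal O')\eps$. For other $t$ let $D$ be empty. The directions
\[
w^{t,\eps}=\eps^{-1/2}\one_D\one_{(t+\eps,T]}\,w
\]
are critical and bounded in $\mathbb L^2$, and $\int_0^T|w^{t,\eps}(s)|^2dt\le|w(s)|^2$. Let $Y=Y^{v\one_{(t,t+\eps]}}$. Since $w^{t,\eps}$ starts after $v^{t,\eps}$ has ended, \eqref{structure} gives
\[
Q^0(v^{t,\eps},w^{t,\eps})=\frac1\eps\,\E\Big[\one_D\int_{t+\eps}^Tw\cdot\mathbf SY\,ds\Big].
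\]

On $D$, the process $\Delta=Y-\Phi^\tau c_\tau$ satisfies $\sup_{\rho\le\tau}|\Delta(\rho)|\le C\sup_{\rho<\tau}|Y(\rho)|$. By the compensation formula,
\[
\E\Big[\one_D\sup_{\rho<\tau}|Y(\rho)|^2\Big]\le\nu(\mathcal O')\,\eps\,\E(Y^*)^2\le C\eps^2 .
\]
After $\tau$, $\Delta$ solves the differential form of \eqref{frozen}, with a forcing which is bounded by $CL$ and lasts at most $\eps$. Lemma \ref{lin}(ii) gives $\E[\one_D(\Delta^*)^2]\le C\eps^2$. Since $\int_0^T\one_Ddt\le\eps$, the Cauchy--Schwarz inequality yields
\[
\frac1\eps\int_0^T\E\Big[\one_D\,\Delta^*\int_0^T\Sigma\,ds\Big]dt\le C\sqrt\eps .
\]
With Lemma \ref{variation}(ii) and dominated convergence we conclude that
\[
\int_0^TQ(v^{t,\eps},w^{t,\eps})dt\longrightarrow W_\tau:=\E\int_0^Tw\cdot\mathbf S\Phi^\tau c_\tau\,ds .
\]

Now integrate $Q(\pm v^{t,\eps}+xw^{t,\eps})\le0$ in $t$, for $x>0$. By \eqref{legendre}, \eqref{weight} and the singularity of $v$, the limit gives
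\[
\pm2xW_\tau\le x^2\,\E\int_0^T\kappa|w|^2ds .
\]
Hence $W_\tau=0$. The series $\sum_i\Phi^{\tau_i}c_{\tau_i}$ converges in $\mathcal S^2$, because its terms have norms at most $C\mathbb P(\tau_i\le T)^{1/2}$. By uniqueness, its sum is $Y[\theta']$, where $\theta'$ is defined like $\theta^N$ with $\gamma_u\one_{\mathcal O'}$ in place of $\gamma_u$. Thus $\mathcal W(\theta')=0$. As $\mathcal O'\uparrow\mathcal O$, we have $\theta'\to\theta^N$ in $\Theta$ by (B3). This proves \eqref{killN}.

\emph{Step 4: the reduced form.} The forcing $Fv_\cdot$ is the sum of $\tilde bv\,dt$, of $\theta^N$, and of the forcings in \eqref{killB}. Take $w=v$. Then \eqref{structure}, \eqref{killB} and \eqref{killN} give $Q^0(v)=2\mathcal W(\tilde bv\,dt)$. With \eqref{drift} and Step 1, this is \eqref{reduced}.

\emph{Step 5: passing to the diagonal.} For $t<s$,
\[
K(s,t)-S(s)=S(s)(\Phi^t(s)-\mathrm{Id})+\int_{[t,s)}\mathbf S(s,d\rho)\Phi^t(\rho).
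\]
The norm of this in $L^1(\Omega)$ is at most
\[
C\sqrt{s-t}\,\|\Sigma(s)\|_{L^2}+C\big\||\mathbf S|(s,[t,s))\big\|_{L^2}.
\]
Let $v_1,v_2$ be bounded and predictable. By dominated convergence and the continuity of translations in $L^2$, as $x\downarrow0$,
\begin{equation}\label{trace}
\E\int_x^Tv_i(s)\cdot K(s,s-x)(\tilde bv_l)(s-x)\,ds\longrightarrow m_{il}:=\E\int_0^Tv_i\cdot S\tilde b\,v_l\,ds ,
\end{equation}
and the left side is bounded in $x$.

Let $\chi_1,\chi_2$ be bounded functions vanishing outside $[0,1]$. Suppose that for all $t_0$ and $\eps$ the direction $\sum_i\chi_i((\cdot-t_0)/\eps)v_i$ satisfies the hypotheses of (i). Insert it in \eqref{reduced}, integrate over $t_0\in\R$, divide by $\eps^2$ and use \eqref{trace}. We obtain
\begin{equation}\label{profile}
\sum_{i,l}m_{il}\int_0^1\!\!\int_0^y\chi_i(y)\chi_l(y')\,dy'dy\le0 .
\end{equation}
With $v_1=v$, $\chi_1=\one_{[0,1]}$ and $\chi_2=0$, this gives $m_{11}\le0$. Multiplying $v$ by indicators of $\mathbb G$-predictable sets, we get \eqref{jacobson}.

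For (ii), all linear combinations of $v_1$ and $v_2$ with bounded deterministic coefficients are two-sided. By Theorem \ref{main}(ii), the symmetric matrix $(v_i\cdot\E[R|\mathcal G_t]v_l)_{i,l}$ is negative semidefinite. Its diagonal is zero, so it vanishes, and all these combinations are singular. With $\chi_1(y)=\cos2\pi y$ and $\chi_2(y)=\pm\sin2\pi y$ on $[0,1]$, \eqref{profile} reads $\pm(m_{21}-m_{12})\le0$. Hence $m_{12}=m_{21}$. Multiplying $v_1$ by indicators of $\mathbb G$-predictable sets finishes the proof. \eop

\section{Applications}

\subsection{Diffusions without memory}

Suppose that $\varrho$ is the unit mass at $0$, that there are no jumps and no mean-field term, and that $\mathbb G=\mathbb F$. Let $(\mathsf P,\mathsf Q)$ solve Peng's equation
\[
d\mathsf P=-\Big[b_x^\top\mathsf P+\mathsf Pb_x+\sum_j\big(\sigma_x^{j\top}\mathsf P\sigma^j_x+\sigma_x^{j\top}\mathsf Q^j+\mathsf Q^j\sigma^j_x\big)+H_{xx}\Big]dt+\sum_j\mathsf Q^jdB^j,
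\]
with $\mathsf P(T)=h_{xx}$. By It\^o's formula for $Y\cdot\mathsf PY$, identity \eqref{adj2} holds with
\[
P(s,j)=\mathsf P(s),\qquad\Gamma(s,0,\rho)=\mathsf P(s)\one_{\{\rho=T\}},\qquad\Gamma(s,j,\rho)=\mathsf Q^j(s)\one_{\{\rho=T\}} .
\]
The matrices \eqref{RKS} become $K(s,t)=S(s)\Phi^t(s)$ and
\[
R=H_{uu}+\sum_j\sigma_u^{j\top}\mathsf P\sigma^j_u,\qquad
S=H_{ux}+b_u^\top\mathsf P+\sum_j\sigma_u^{j\top}\big(\mathsf Q^j+\mathsf P\sigma^j_x\big).
\]
In \cite{ZZ1} a control is called singular in the classical sense if $H_u=0$ and $R=0$. If $U$ is bounded, then $u-\hat u$ is in that case a singular direction for each $u\in U$. Theorems \ref{main}(iv) and \ref{singular}(i) give the following.

\begin{theorem}\label{markov}
In this setting assume (A1)--(A3), and let $U$ be bounded. Let $\hat u$ be optimal and singular in the classical sense. Then for all $u,u'\in U$ and all $j$, almost everywhere,
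\begin{align}
&(u'-\hat u(s))\cdot S(s)\Phi^t(s)\sigma^j_u(t)(u-\hat u(t))=0\qquad(t<s),\label{m1}\\
&(u-\hat u(t))\cdot S(t)\Big(b_u(t)-\sum_l\sigma^l_x(t)\sigma^l_u(t)\Big)(u-\hat u(t))\le0 .\label{m2}
\end{align}
\end{theorem}

The explicit pointwise inequality of \cite{ZZ1} consists of the term with $Sb_u$ and two terms with the Malliavin derivatives of $S$ and $\hat u$. In \eqref{m2} these derivatives neither appear nor need to exist.

The equality \eqref{m1} is an additional test. For instance, let
\[
dX=u\,dt+u\,dB,\quad X(0)=0,\quad U=[0,1],\quad J(u)=-\E\int_0^TuX\,dt .
\]
At $\hat u=0$ all adjoints vanish and $S=-1$. Peng's condition and the inequality of \cite{ZZ1} both hold. But \eqref{m1} fails, so $\hat u$ is not optimal.

\subsection{A linear-quadratic problem with memory and delayed information}

Let $\mathbb F$ be generated by a scalar Brownian motion, $\mathcal G_t=\mathcal F_{(t-\eta)^+}$ and $U=\R$. Put $t_1=\max(\delta,\eta)$ and suppose that $0<t_1<T$. Consider
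\[
dX(t)=\one_{[0,t_1]}(t)u(t)dB(t),\quad x_0=0,\qquad
J(u)=\E\int_0^T\big(X(t-\delta)u(t)-\tfrac12c(t)u(t)^2\big)dt,
\]
where $c=c_0>0$ on $[0,t_1]$ and $c=c_1>0$ on $(t_1,T]$.

At $\hat u=0$ we have $\pi=0$, and we may take $P=\Gamma=0$. Then $R=-c$ and $K(s,t)=\one_{\{s\ge t+\delta\}}$. Along $\hat X=0$ the Hamiltonian is $-cu^2/2$, which has a strict maximum at $u=0$. Thus the condition of \cite{AO} and Peng's condition hold for all $c_0,c_1$.

We have $\E[X(t-\delta)|\mathcal G_t]=X((t-t_1)^+)$ and $Q=2J$. It follows from the It\^o isometry that $\kappa=\max(c_0,c_1)+\sqrt{T-t_1}$ is a weight. Theorem \ref{main}(iii), with $v=w=1$ and $t\downarrow0$, shows that $\hat u=0$ can be optimal only if
\begin{equation}\label{ex}
c_0\kappa\ge T-t_1 .
\end{equation}
This fails for small $c_0$.

The exact threshold can be computed. Given $u$ on $[0,t_1]$, the best continuation is $u(t)=X(t-t_1)/c_1$, and it gives
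\[
J(u)=\frac12\,\E\int_0^{t_1}\Big(\frac{(T-t_1-t)^+}{c_1}-c_0\Big)u(t)^2dt .
\]
Hence $\hat u=0$ is optimal if and only if $c_0c_1\ge T-t_1$. Take equality and let $c_1\to\infty$. The ratio of the two sides of \eqref{ex} then tends to one. So the constant $1$ in Theorem \ref{main}(iii) is optimal. Taking $\eta>\delta$, we also see that the integral in that inequality cannot be extended to the times before the noise is revealed.

\subsection{A singular problem without Malliavin differentiability}

Let $B$ be scalar, $\mathbb G=\mathbb F$ and $U=[-1,1]$. Put $e(t)=(\cos B(t),\sin B(t))$ and $\varsigma(t)=\mathrm{sign}\,B(t)$, and let $\mathsf J$ be the counterclockwise rotation of $\R^2$ by a right angle. For $\beta\in\R$ consider
\[
dX=\big(-\tfrac12X+\beta\varsigma u\,e\big)dt+\mathsf J(X+\varsigma u\,e)dB,\quad X(0)=0,\qquad J(u)=-\E\int_0^T\varsigma u\;e\cdot X\,dt .
\]
The control $\hat u=0$ is singular in the classical sense, with $S=-\varsigma e^\top$ and $\tilde b=(\beta+1)\varsigma e$. Because of the factor $\varsigma$, the process $S$ is not Malliavin differentiable. Condition \eqref{m2} reads $\beta\ge-1$.

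This is exact. It\^o's formula gives $d(e\cdot X)=(\beta+1)\varsigma u\,dt$, so
\[
J(u)=-\frac{\beta+1}2\,\E\Big(\int_0^T\varsigma u\,dt\Big)^2 .
\]
Hence $\hat u=0$ is optimal if and only if $\beta\ge-1$.

Finally we show that the observation of the noise in (B3) is needed. Let $\mathcal G_t=\mathcal F_0$ be non-atomic, and consider
\[
dX=-u\,e\,dt+u\,\mathsf Je\,dB,\quad X(0)=0,\qquad J(u)=-\E\int_0^Tu\;e\cdot X\,dt .
\]
Now $d(e\cdot X)=-\frac12e\cdot X\,dt+X\cdot\mathsf Je\,dB$, so $\E[e\cdot X|\mathcal F_0]=0$ and $J\equiv0$ on $\mathcal U^{ad}$. The control $\hat u=0$ is optimal and $v=1$ is singular. But $S\tilde b=1$, so \eqref{jacobson} fails.

\end{document}
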